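# THE WIDTH COST OF PRECONDITIONING TANH-LIKE PYRAMID NETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioning the weights of a deep net is believed to trade representation power for easier training. We measure this trade in width, for pyramid nets with smooth tanh-like activations. Consider a spectrally normalized, vector-valued net of width $w$ with $L\le w/8$ hidden layers. We approximate it on the unit ball, to error $\epsilon\le w^{-C}$ for a constant $C$, by a pyramid of the same depth whose singular values lie in $[1/\kappa,1]$. Without biases, the width needed in the worst case is

$$\Theta\Big(w\,\min\Big\{L,\ 1+\frac{\log(1/\epsilon)}{\log\kappa}\Big\}\Big).$$

With biases, $\kappa$ is replaced by $\kappa/\alpha$, where $\alpha$ is the infimum of the activation's slope. For exact representation by full-rank tanh pyramids, we give a scalar example whose minimum width is $L(w-1)+1$, whatever depth and biases are allowed. For ReLU, or without the pyramid shape, a constant factor in width suffices.

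## 1 INTRODUCTION

Controlling the spectrum of weight matrices is a common way to stabilize deep nets. Orthogonal initialization makes very deep tanh nets trainable (Pennington et al., 2017; Xiao et al., 2018). For linear nets, it makes the width needed for fast convergence independent of depth (Hu et al., 2020).

Fang et al. (2021) propose to keep the weights well-conditioned throughout training, using a preconditioning layer (PC-layer). They prove that gradient descent on a linear pyramid net converges geometrically while its singular values stay bounded above and below. They also warn that flattening the spectrum may reduce representation power. This concern shapes their choice of polynomials and motivates their adaptive scheme, but they do not quantify it.

We ask how much wider a well-conditioned pyramid must be to represent what a spectrally normalized net represents. The answer limits every preconditioner that achieves the desired spectrum, polynomial or not. It turns out that the cost can accumulate over layers, because a well-conditioned pyramid has to store signals that the original net discards.

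**Summary of contributions.** For tanh, we give a scalar net of width $w$ and depth $L$ whose exact representation by a full-rank pyramid needs width precisely $L(w-1)+1$ (Theorem 1). For tanh-like activations, we then determine the worst-case width for approximation up to constants, for every condition number (Theorems 2 and 3). This lower bound assumes equal depth, spectral norms at most one, vector outputs, $w\ge 8L$ and inverse-polynomial error. In that setting and without biases, any spectral constraint strong enough to make the convergence bound of Fang et al. polynomial costs a factor $\Omega(L)$ in width.

### 1.1 RELATED WORK

Closest to our results is the work of Emami et al. (2019) on recurrent nets. They show that a contractive ReLU recurrent net has a unitary equivalent with twice as many states, whereas for certain smooth activations no unitary equivalent exists. Our setting differs in two ways. First, our weights are untied and the depth is finite, so an equivalent always exists and the question is its size. Second, we treat approximation and all condition numbers. Wang et al. (2026), who extend the PC-layer to language models, illustrate the loss of expressiveness by noting that square orthogonal linear layers cannot represent $\mathrm{diag}(1,2)$. Two extra coordinates remove that obstruction at any depth, up to scale.

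Other work studies Lipschitz nets with orthonormal weights (Anil et al., 2019), decision regions of narrowing full-rank nets (Nguyen et al., 2018), and orthogonal layers acting on positive definite matrices (Oswald & Massart, 2026). That reversible computations must store what they cannot forget is an old idea (Bennett, 1973; MacKay et al., 2018).

We borrow several tools. Our upper bound is a damped form of the matrix dilations of Halmos (1950) and Egerváry (1954). Theorem 1 rests on the identifiability of tanh nets (Fefferman, 1994; Vlačić & Bölcskei, 2021), for which we include a short proof. Our hard examples are Parseval proximal nets (Hasannasab et al., 2020). Locating the atoms of a positive measure by a nonnegative polynomial is also standard (e.g., de Castro & Gamboa, 2012). Our main contributions are the two lower bounds.

### 1.2 NOTATION AND DEFINITION

A net of *depth* $L\geq1$ has $L$ hidden layers with activation $\phi$, followed by an output layer without activation. Its weights are $W_l\in\mathbb R^{m_l\times m_{l-1}}$, $l=1,\dots,L+1$. For a net with PC-layers, these are the weights after preconditioning. Its *width* is $\max_{0\le l\le L+1}m_l$.

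The net is a *pyramid* if $m_0\le\dots\le m_r\ge\dots\ge m_{L+1}$ for some $r$. It is an *SN net* if $\|W_l\|_2\le1$ for all $l$. It is *$\kappa$-conditioned* if the $\min(m_l,m_{l-1})$ singular values of each $W_l$ lie in $[1/\kappa,1]$. Two maps are *$\epsilon$-close* if $\|f(x)-\tilde f(x)\|\le\epsilon$ whenever $\|x\|\le1$, in Euclidean norm.

We call $\phi\in C^6(\mathbb R)$ *tanh-like* if:

- $\phi$ is odd and its derivatives of orders $1$ to $6$ are bounded;
- $\phi'(0)=1$ and $\phi'''(0)<0$;
- $\phi'$ is positive and non-increasing on $[0,\infty)$.

Let $\alpha=\inf\phi'$. Examples are $\tanh$, $\arctan$ and $\alpha z+(1-\alpha)\tanh z$ with $0<\alpha<1$.

We treat two models. In the first, no net has biases, and we set $\gamma=1$. In the second, all nets may have arbitrary biases, and we set $\gamma=\alpha$. A fraction with denominator $\log(\kappa/\gamma)$ is read as $\infty$ if $\kappa=\gamma=1$, and as $0$ if $\gamma=0$.

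## 2 WHY DOES CONDITIONING COST WIDTH?

A scalar example shows the mechanism. Let $a\in\mathbb R^w$ be a unit vector with distinct positive entries, and let

$$F(x)=a^T\tanh(ax),\qquad x\in\mathbb R .$$

The $L$-fold composition $F^{\circ L}$ is an SN net of width $w$, with weights $a,aa^T,\dots,aa^T,a^T$.

**Theorem 1** *Suppose a tanh net, of any depth and with any weights and biases, agrees with $F^{\circ L}$ on an open interval. Then it has depth $L$, and*

$$\sum_{l=1}^{L+1}\dim\ker W_l\ \ge\ L(w-1). \tag{1}$$

*If it is a pyramid with full-rank weights, its width is at least $L(w-1)+1$. A $1$-conditioned pyramid without biases attains this width.*

See Appendix A for the proof. Each layer creates $w$ independent features and passes on one combination of them. The other $w-1$ must eventually fall into the kernel of a weight matrix. A full-rank pyramid has kernels only where it narrows, so it must first become wide. Already for $w=2$ it needs width $L+1$.

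Theorem 1 does not distinguish between finite condition numbers. They begin to matter once we allow a small error.

## 3 BUILDING WELL-CONDITIONED PYRAMIDS

We recall dilations in Sec. 3.1, state the upper bound in Sec. 3.2, and describe two cheaper cases in Sec. 3.3.

### 3.1 PRELIMINARY: ORTHOGONAL DILATION

For $\|A\|_2\le1$, let $D_A=(I-A^TA)^{1/2}$. The following fact is immediate from the singular value decomposition.

**Claim 3.1** (Halmos, 1950) *The matrix $\begin{pmatrix}A&D_{A^T}\\ D_A&-A^T\end{pmatrix}$ is orthogonal.*

This matrix maps $(h,0)$ to $(Ah,D_Ah)$. It consumes a block of zeros and leaves an unwanted block behind.

### 3.2 DAMPED DILATION IN DEEP NETS

An unwanted block can be damped by a factor of about $\gamma/\kappa$ per layer, and reused once it is small. This gives the following bound (proof in Appendix B).

**Theorem 2** *Let $\phi$ be tanh-like, $\kappa\ge1$ and $0<\epsilon<1$. In either model, every SN net of depth $L$ and width $w$ is $\epsilon$-close to a $\kappa$-conditioned pyramid of depth $L$ and width at most*

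$$w\,\min\Big\{L+2,\ 3+\frac{\log(L/\epsilon)}{\log(\kappa/\gamma)}\Big\}.$$

### 3.3 WHEN A CONSTANT FACTOR SUFFICES

Both ReLU and repeated bottlenecks can erase a block exactly.

**Claim 3.2** *Consider an SN net of width $w$. For ReLU, it is computed exactly by a $1$-conditioned pyramid of the same depth and width $3w$. For any activation with $\phi(0)=0$, it is computed exactly by a $1$-conditioned net of the same depth and width at most $4w$, which need not be a pyramid.*

The proof is also in Appendix B.

## 4 A MATCHING LOWER BOUND

We now show that Theorem 2 is optimal up to constants in the range below. Nothing is assumed about how the approximating net is obtained.

**The hard net.** Let $w\ge8L$, $p=\lfloor w/4\rfloor$ and $d=2p$. Write inputs as $x=(\xi,\zeta)\in\mathbb R^p\times\mathbb R^p$, with basis vectors $e_i$ and $e'_j$. For $l=1,\dots,L$, define

$$U_l=\big\{\tfrac12(e_i\pm e'_j)\ :\ j-i\equiv 2l-1\text{ or }2l \pmod p\big\}.$$

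These sets are disjoint because $2L\le p$. Let $A_l\in\mathbb R^{4p\times d}$ have the elements of $U_l$ as rows, so that $A_l^TA_l=I$. Set

$$f=F_L\circ\dots\circ F_1,\qquad F_l(x)=A_l^T\phi(A_lx). \tag{2}$$

This is an SN net without biases, of width $4p\le w$. Its weights are $A_1$, then $A_lA_{l-1}^T$ for $2\le l\le L$, and finally $A_L^T$.

**Theorem 3** *For every tanh-like $\phi$ there are constants $c>0$ and $C\geq1$ with the following property. Let $w\ge8L$, $\kappa\ge1$ and $0<\epsilon\le w^{-C}$. In either model, every $\kappa$-conditioned pyramid of depth $L$ that is $\epsilon$-close to (2) has width at least*

$$c\,w\,\min\Big\{L,\ 1+\frac{\log(1/\epsilon)}{\log(\kappa/\gamma)}\Big\}.$$

In this range $\log(L/\epsilon)\le2\log(1/\epsilon)$, so Theorems 2 and 3 match.

**Idea of the proof.** We compare Taylor coefficients at the origin. The first-order term forces each neuron to read and write along nearly the same direction. The third-order term then forces exactly one neuron for each vector in $\bigcup_lU_l$. The fifth-order term reveals how these neurons influence one another. In each layer we find $d$ directions whose signals must almost vanish on the corresponding directions of all later layers. The next claim converts this into width.

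**Claim 4.1** *Suppose $m_1,\dots,m_t$ first increase and then decrease, both weakly. Let $M_l\in\mathbb R^{m_l\times m_{l-1}}$, $2\le l\le t$, have singular values in $[1/K,1]$. Let $V_l\in\mathbb R^{m_l\times d}$ have orthonormal columns, with*

$$\|V_l^TM_l\cdots M_{k+1}V_k\|_2\le\delta\qquad\text{for all }1\le k<l\le t.$$

*If $t\delta<K^{-2(t-1)}$, then $\max_lm_l\ge td$.*

Both proofs are in Appendix C. We draw two consequences for tanh-like nets without biases.

**Soft spectra versus flat spectra.** Fix $\kappa>1$, and take $L\ge2$, $w=8L$ and $\epsilon=w^{-C}/2$. Theorem 2 approximates (2) to error $\epsilon$ by a $\kappa$-conditioned pyramid of width $O(L\log L)$. By Theorem 3 and the triangle inequality, any $1$-conditioned pyramid of the same depth that is $\epsilon$-close to this net has width $\Omega(L^2)$. The two spectral constraints compared by Fang et al. (2021, Sec. 3.3) are therefore separated by a nearly quadratic gap in width.

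**Convergence guarantee versus width.** For $\kappa$-conditioned linear pyramids, the iteration bound of Fang et al. contains the factor $\kappa^{2(L+1)}$. Suppose $\kappa$ is chosen to make this factor at most $w^b$, for a fixed $b>0$. Then $\log(1/\epsilon)/\log\kappa\ge2C(L+1)/b$. Imposing the same spectral constraint on the nonlinear net thus requires width $\Omega(wL)$ in the setting of Theorem 3.

## 5 CONCLUSION

We determined, up to constants, the width cost of conditioning tanh-like pyramids at equal depth, for $w\ge8L$ and inverse-polynomial error. For exact representation by tanh pyramids, full rank alone can cost a factor of order $L$.

The hypotheses matter. The cost is a constant factor for ReLU, for architectures with repeated bottlenecks, and for approximation by tanh nets with unbounded biases. Theorem 3 also uses vector outputs and spectral norms at most one. We have not proved an approximate lower bound for leaky ReLU, or for nets that are given extra depth or a free output scale.

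## A PROOF OF THEOREM 1

We use the following theorem of Ax (1971). If $u_1,\dots,u_n\in\mathbb C[[x]]$, $n\ge1$, have no constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

**Lemma A.1** *Take finitely many tanh nets with scalar input. Let $\mathcal F_l$ contain the nonconstant outputs of their neurons in hidden layer $l$, with functions that agree up to sign listed once. Let $\mathcal F_0=\{x\}$. Then the list $1,\mathcal F_0,\mathcal F_1,\dots$ is linearly independent.*

*Proof.* Assume independence through $\mathcal F_{l-1}$, and let $\mathcal F_l$ be nonempty. For $1\le k\le l$, consider the additive group generated by the functions $2(z-z(0))$, where $z$ is a preactivation in layer $k$. Choose a $\mathbb Z$-basis $B_k$ of this group. Its elements vanish at $0$ and lie in the span of $1$ and $\mathcal F_{k-1}$. By induction, $B=\bigcup_kB_k$ is linearly independent over $\mathbb Q$.

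Since $\tanh z=1-2/(1+e^{2z})$, each output in layer $k$ is a rational function of the $e^u$ with $u\in B_k$. Hence $B\subset\mathbb C(x,e^u:u\in B)$. By Ax's theorem, the $|B|+1$ generators of this field are algebraically independent.

Write $Y=(e^u)_{u\in B_l}$. The elements of $\mathcal F_l$ have the form $1-2/(1+c_jY^{\nu_j})$, with $c_j>0$ and nonzero integer vectors $\nu_j$. A sign change replaces $(\nu_j,c_j)$ by $(-\nu_j,1/c_j)$. Lower layers do not involve $Y$. A linear relation involving $\mathcal F_l$ would therefore make a nontrivial combination of these rational functions constant in $Y$.

Substitute $Y_i=s^{\theta_i}$, where the integer vector $\theta$ is orthogonal to no nonzero vector of the form $\nu_j\pm\nu_k$. After sign changes, $\sum_j\lambda_j/(1+c_js^{k_j})$ is constant, with $k_j>0$ and distinct pairs $(k_j,c_j)$. Among the terms with $\lambda_j\ne0$, choose one with the largest $k_j$. Its pole $c_j^{-1/k_j}e^{i\pi/k_j}$ is a pole of no other such term. This is a contradiction. ∎

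**Lower bound.** By analyticity, the given net equals $F^{\circ L}$ on $\mathbb R$. Apply Lemma A.1 to the two nets together. Their common output is nonconstant, so their depths agree.

All $a_i$ are nonzero, so layer $L$ of the given net contains, up to sign, each of the $w$ functions $\tanh(a_iF^{\circ(L-1)})$. Since tanh is injective, one of its preactivations is $\pm a_1F^{\circ(L-1)}$. Repeating the argument shows that every layer $l$ contains the $w$ preactivations $a_iF^{\circ(l-1)}$, up to sign.

Work modulo constant functions. Let $g_l$ be the dimension spanned by the outputs of layer $l$, with $g_0=1$. By Lemma A.1, layer $l$ has exactly $g_l$ distinct nonconstant preactivations up to sign. Since $w$ of them are proportional, they span at most $g_l-(w-1)$ dimensions. They also span at least $g_{l-1}-\dim\ker W_l$ dimensions. Together with the same estimate for the scalar output, this gives

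$$g_l\ge g_{l-1}+(w-1)-\dim\ker W_l,\qquad 1\ge g_L-\dim\ker W_{L+1}.$$

Summing proves (1). For a full-rank pyramid of width $m$, the left side of (1) equals $\sum_l\max(m_{l-1}-m_l,0)=m-1$.

**Upper bound.** Let the columns of $N\in\mathbb R^{w\times(w-1)}$ be an orthonormal basis of $a^\perp$. Use the first matrix $a$, the inner matrices $(h,g)\mapsto(aa^Th,N^Th,g)$, and the output $(h,g)\mapsto a^Th$. Here $h\in\mathbb R^w$, and $g$ collects the remaining coordinates. All singular values equal $1$, the net computes $F^{\circ L}$, and layer $l$ has $l(w-1)+1$ neurons. ∎

## B PROOFS FOR SECTION 3

**Proof of Theorem 2.** Pad the hidden layers of the given net to width $w$. The new hidden layers consist of blocks $(h,g_1,\dots,g_t)$, each of size $w$. Replace each inner weight $A$ by

$$(h,g_1,\dots,g_t)\mapsto\big(Ah+D_{A^T}g_t,\ \ D_Ah-A^Tg_t,\ \ g_1/\kappa,\dots,g_{t-1}/\kappa\big).$$

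Replace the first weight $A$ by $x\mapsto(Ax,D_Ax,0,\dots,0)$, padding $D_Ax$ with zeros. Replace the last weight $A$ by the map to $Ah+D_{A^T}g_t$, truncating $g_t$ to the output dimension. By Claim 3.1, this is a $\kappa$-conditioned pyramid of width $w(t+1)$.

Choose the biases so that, at $x=0$, the $h$-blocks and the output agree with the given net, and all other preactivations equal a number $\beta$. In the model without biases, take $\beta=0$, so that all biases vanish.

For $\|x\|\le1$, every preactivation vector is within distance $1$ of its value at $0$. Let $\rho=\max_{|z-\beta|\le1}\phi'(z)$. By induction, $g_j$ deviates from its value at $0$ by at most $(\rho/\kappa)^{j-1}$, and it is constant in layers $l<j$. Each of the last $L$ matrices adds to the main block an error no larger than the deviation of $g_t$. The layers of the given net are $1$-Lipschitz, so the total error is at most $L(\rho/\kappa)^{t-1}$. It is zero if $t=L+1$.

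If $\kappa>\gamma$, we may instead take $t=2+\lfloor\log(L/\epsilon)/\log(\kappa/\gamma)\rfloor$, for which $L(\gamma/\kappa)^{t-1}<\epsilon$. Without biases, $\rho=\gamma=1$. With biases, $\rho\to\gamma$ as $\beta\to\infty$, so a large $\beta$ suffices. ∎

**Proof of Claim 3.2.** Keep the original biases and give the added neurons none. For ReLU, use the construction above with $t=2$ and $\kappa=1$, but feed $-g_1$ into the last block. Since $g_1\ge0$, we get $g_2=0$ in every layer, so there is no error.

For the second statement, alternate the maps $h\mapsto(Ah,D_Ah,0)$ and $(h,g,o)\mapsto Ah+D_{A^T}o$. Their singular values are $1$, and $o=\phi(0)=0$. If the number of matrices is odd, let the last widening map create a second zero block. The next map copies that block, and the output map uses it. ∎

## C PROOFS FOR SECTION 4

### C.1 PROOF OF CLAIM 4.1

Let $r$ be the index of a widest layer. Given $y_1,\dots,y_t\in\mathbb R^d$, define

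$$v_l=M_lv_{l-1}+V_ly_l\quad(l\le r),\qquad v'_l=M_{l+1}^Tv'_{l+1}+V_ly_l\quad(l>r),$$

and let $v=v_r+M_{r+1}^Tv'_{r+1}\in\mathbb R^{m_r}$. Terms involving $v_0$ or $v'_{t+1}$ are omitted.

Each $M_l$ or $M_l^T$ used here has at least as many rows as columns, so it shrinks norms by at most a factor $K$. Expand $\|v\|^2$ recursively, applying this bound at each step. Every pair $k<l$ gives one cross term, of absolute value at most $2\delta\|y_k\|\|y_l\|$. Hence

$$\|v\|^2\ge K^{-2(t-1)}\sum_l\|y_l\|^2-2\delta\sum_{k<l}\|y_k\|\|y_l\|\ge\big(K^{-2(t-1)}-t\delta\big)\sum_l\|y_l\|^2 .$$

The linear map $(y_1,\dots,y_t)\mapsto v$ is therefore injective, and $m_r\ge td$. ∎

### C.2 PROOF OF THEOREM 3

Let $\tilde f$ be the approximating pyramid. We may assume its width is at most $w^2$, since otherwise the bound holds.

Write $X\approx Y$ if $\|X-Y\|\le w^{C'}\epsilon^{c'}$, where $C',c'>0$ depend only on $\phi$. Polynomials are compared coefficientwise. A quantity that is $\approx0$ is called *negligible*. It remains so after taking a fixed root, multiplying by $w^{O(1)}$, or summing $w^{O(1)}$ such terms. We use these operations a number of times that is independent of $w$ and $L$. By choosing $C$ last, we can therefore make all negligible quantities below smaller than $1/10$.

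**Step 1: comparing Taylor coefficients.** For a hidden neuron $n$ of $\tilde f$, write its preactivation as $\beta_n+z_n(x)$ with $z_n(0)=0$. Then $|z_n(x)|\le\|x\|$. Define

$$s_n=\phi'(\beta_n)\in[\gamma,1],\qquad r_n(z)=\phi(\beta_n+z)-\phi(\beta_n)-s_nz .$$

Let $S_l$ be the diagonal matrix of the slopes $s_n$ in layer $l$, and put

$$T_{lk}=W_lS_{l-1}W_{l-1}\cdots S_{k+1}W_{k+1},\qquad 0\le k<l\le L+1.$$

These matrices have norm at most $1$. Let $J=T_{L+1,0}$. For $n$ in layer $l$, let $a_n^T$ be its row of $T_{l0}$, and $b_n$ its column of $T_{L+1,l}$. For $n'$ in layer $k$, let $G_{nn'}$ be the corresponding entry of $T_{lk}$ if $k<l$, and $0$ otherwise. With $\ell_n=\langle a_n,x\rangle$, unrolling the net gives

$$z_n=\ell_n+\sum_{n'}G_{nn'}\,r_{n'}(z_{n'}),\qquad \tilde f(x)-\tilde f(0)=Jx+\sum_nb_n\,r_n(z_n). \tag{3}$$

Each $r_n$ vanishes to second order at $0$. So (3) turns expansions of all the $z_n$ through degree $k$ into expansions through degree $k+1$. Five such substitutions give the degree-five Taylor polynomial of $\tilde f$. Its coefficients have size $w^{O(1)}$, and its remainder is at most $w^{O(1)}\|x\|^6$ on the unit ball. The same holds for each $z_n$ and for $f$.

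On the ball of radius $\epsilon^{1/6}$, the Taylor polynomials of $f$ and $\tilde f$ thus differ by at most $w^{O(1)}\epsilon$. Each monomial involves at most five variables. Restricting to these variables, rescaling, and using equivalence of norms in fixed dimension, corresponding coefficients differ by at most $w^{O(1)}\epsilon^{1/6}$. Writing $[k]$ for the homogeneous part of degree $k$, we have

$$\tilde f^{[k]}\approx f^{[k]},\qquad 1\le k\le5 .$$

**Step 2: the first-order term.** The Jacobian of $f$ at $0$ is $I$, so $J\approx I$. Now $J=T_{L+1,l}S_lT_{l0}$ is a product of contractions. Hence

$$\sum_{n\text{ in layer }l}(1-s_n^2)\|a_n\|^2\le d-\|J\|_F^2\approx0,\qquad \|S_lT_{l0}-T_{L+1,l}^T\|_F^2\le2d-2\operatorname{tr}J\approx0 . \tag{4}$$

It follows that $b_n\approx s_na_n\approx a_n$. Since $\phi$ is tanh-like, $1-s_n$ is at least a constant times $\min(\beta_n^2,1)$. So (4) also gives

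$$\big(\phi^{(j)}(\beta_n)-\phi^{(j)}(0)\big)\,a_n\approx0,\qquad 2\le j\le5 .$$

As $\phi''(0)=0$, equation (3) yields $z_n^{[2]}\approx0$.

For $j\ge2$, every term of degree at most five in $z_n^j$ contains a factor $\ell_n$ or $z_n^{[2]}$. Through degree five, we may therefore replace $r_n(z)$ by $-\lambda z^3+\lambda'z^5$, the Taylor polynomial of $\phi(z)-z$, at negligible cost. Here $\lambda>0$. Substituting in (3),

$$\tilde f^{[3]}\approx-\lambda\sum_na_n\ell_n^3,\qquad \tilde f^{[5]}\approx\lambda'\sum_na_n\ell_n^5+3\lambda^2\sum_{n,n'}G_{nn'}\,a_n\ell_n^2\ell_{n'}^3 . \tag{5}$$

For $f$ these formulas are exact. Its neurons are indexed by $u\in U=\bigcup_lU_l$, with $a_u=b_u=u$ and $\ell_u=\langle u,x\rangle$. Its matrix $G$, denoted $G^*$, has $G^*_{uv}=\langle u,v\rangle$ if $u$ lies in a later layer than $v$, and $G^*_{uv}=0$ otherwise.

**Step 3: the third-order term identifies the neurons.** Taking the inner product of the cubic terms with $x$ gives $\sum_na_n^{\otimes4}\approx\sum_{u\in U}u^{\otimes4}$. Thus, for every quartic form $q$ with bounded coefficients,

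$$\sum_nq(a_n)\approx\sum_{u\in U}q(u). \tag{6}$$

First take

$$q(\xi,\zeta)=\sum_{i\ne k}\big(\xi_i^2\xi_k^2+\zeta_i^2\zeta_k^2\big)+\big(\|\xi\|^2-\|\zeta\|^2\big)^2 .$$

This form is nonnegative and vanishes on $U$, so $q(a_n)\approx0$ for every $n$. In each half of $a_n$, all coordinates other than one of largest magnitude are then negligible. The magnitudes of the two remaining coordinates differ negligibly. Hence $a_n\approx t_nu(n)$, where $|t_n|\le2$ and $u(n)$ belongs to

$$\bar U=\{\tfrac12(e_i\pm e'_j):1\le i,j\le p\}.$$

Since $\phi$ is odd, we can flip the signs of neurons to make all $t_n\ge0$. This changes neither $\tilde f$ nor any singular value.

Next, for $u=\frac12(e_i\pm e'_j)$, take $q=8\xi_i^2\zeta_j(\zeta_j\pm\xi_i)$. It equals $1$ at $u$ and $0$ on the rest of $\bar U$. By (6),

$$\sum_{n:\,u(n)=u}t_n^4\approx\begin{cases}1,&u\in U,\\0,&u\in\bar U\setminus U.\end{cases} \tag{7}$$

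We now use the depth. Each of the $L$ layers has $\|T_{l0}\|_F^2\le d$, so

$$\sum_nt_n^2\approx2\sum_n\|a_n\|^2\le2dL=|U|\approx\sum_nt_n^4 .$$

Thus $\sum_nt_n^2(1-t_n^2)$ is bounded above by a negligible quantity. By (7), $t_n\le1$ up to a negligible error, so each summand is nonnegative up to a negligible error. Every summand is therefore negligible, and each $t_n$ is $\approx0$ or $\approx1$.

By (7), each $u\in U$ has exactly one neuron $n(u)$ with $a_{n(u)}\approx u$. All other neurons have $a_n\approx0$. By (4), $s_{n(u)}\approx1$.

**Step 4: the fifth-order term identifies their interactions.** Let $\Delta_{uv}=G_{n(u)n(v)}-G^*_{uv}$. Comparing the quintic terms in (5), the $\lambda'$ terms cancel up to a negligible error, leaving

$$\sum_{u,v\in U}\Delta_{uv}\,\ell_v^3\,\nabla(\ell_u^3)\approx0. \tag{8}$$

Say that $u=\frac12(e_i\pm e'_j)$ lies on the *edge* joining $\xi_i$ and $\zeta_j$. Then

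$$8\ell_u^3=\xi_i^3+3\xi_i\zeta_j^2\pm3\xi_i^2\zeta_j\pm\zeta_j^3 .$$

Expanding both cubes writes (8) as $\sum_{P,Q}c_{PQ}\,Q\nabla P\approx0$. Here $P$ and $Q$ range over cubic monomials containing at most one $\xi$-variable and at most one $\zeta$-variable. For a variable $\chi$, multiply the $\chi$-component by $\chi$ and extract the coefficient of a monomial $R$:

$$\sum_{PQ=R}\deg_\chi(P)\,c_{PQ}\approx0 . \tag{9}$$

The two mixed monomials on an edge come only from the two vectors on that edge. For two edges, the $2\times2$ block of coefficients $c_{PQ}$ of their mixed monomials is therefore $H\Delta'H^T$. Here $\Delta'$ is the corresponding block of $\Delta$, and $H=\frac38\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ is invertible. Let $P,Q$ be mixed monomials on distinct edges.

*Edges with a common vertex.* By symmetry, say $P=\xi_i^a\zeta_j^{3-a}$ and $Q=\xi_i^b\zeta_k^{3-b}$, with $j\ne k$ and $a,b\in\{1,2\}$. No admissible factor contains both $\zeta_j$ and $\zeta_k$. So the only factorizations of $PQ$ are $(P,Q)$ and $(Q,P)$. Taking $\chi=\zeta_j$ in (9) gives $c_{PQ}\approx0$. Hence $\Delta_{uv}\approx0$ for vectors on such edges.

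*Disjoint edges.* Let $P=\xi_i^a\zeta_j^{3-a}$ and $Q=\xi_k^b\zeta_h^{3-b}$. If $a=b$, there is one further unordered factorization, into $P'=\xi_i^a\zeta_h^{3-a}$ and $Q'=\xi_k^a\zeta_j^{3-a}$. If $a\ne b$ there is none, and we put $c_{P'Q'}=0$. Taking $\chi=\xi_i$ and then $\chi=\zeta_h$ in (9) gives

$$c_{PQ}+c_{P'Q'}\approx0,\qquad c_{QP}+c_{P'Q'}\approx0 .$$

Hence $c_{PQ}\approx c_{QP}$, and $\Delta_{uv}\approx\Delta_{vu}$ for vectors on disjoint edges.

We can now locate the neurons. Given $u\in U_l$, choose $u_k\in U_k$ for $k=1,\dots,L$, with $u_l=u$, all sharing the same $\xi$-vertex. The first case gives $G_{n(u_{k+1})n(u_k)}\approx1/4$, so these entries are nonzero. The layers of $n(u_1),\dots,n(u_L)$ are thus strictly increasing. There are only $L$ layers, so $n(u)$ lies in layer $l$.

For $u\in U_l$ and $v\in U_k$ with $k<l$, it follows that $\Delta_{vu}=0$ exactly. The two cases together then give $\Delta_{uv}\approx0$. If $E_l\in\mathbb R^{m_l\times4p}$ selects the neurons $n(u)$ with $u\in U_l$, this reads

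$$E_l^TT_{lk}E_k\approx A_lA_k^T,\qquad1\le k<l\le L. \tag{10}$$

**Step 5: counting dimensions.** Every hidden layer has at least $4p$ neurons, which proves the theorem when $\gamma=0$. Suppose $\gamma>0$, and let $K=\kappa/\gamma$. The matrices $M_l=S_lW_l$ have singular values in $[1/K,1]$.

Let the columns of $N_l\in\mathbb R^{4p\times d}$ be an orthonormal basis of $\ker A_l^T$. Then $V_l=E_lN_l$ has orthonormal columns. Since $S_lE_l\approx E_l$, equation (10) gives

$$V_l^TM_l\cdots M_{k+1}V_k=V_l^TS_lT_{lk}V_k\approx N_l^TA_lA_k^TN_k=0 .$$

These matrices thus have norm at most $\delta=w^{C_1}\epsilon^{c_1}$, with $C_1,c_1>0$ depending only on $\phi$. Choose $C$ large enough that $L\delta<\epsilon^{c_1/2}$, and set

$$t=\min\Big\{L,\ 1+\Big\lfloor\frac{c_1\log(1/\epsilon)}{4\log K}\Big\rfloor\Big\}.$$

Then $t\delta<\epsilon^{c_1/2}\le K^{-2(t-1)}$. Claim 4.1, applied to the first $t$ hidden layers, shows that the width is at least $td\ge tw/4$. Since $1+\lfloor y\rfloor\ge(1+y)/2$ for $y\ge0$, the theorem follows. ∎
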